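# Communication-Optimal Message Passing for Decentralized Bayesian Optimization with Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the nodes of a factor graph must communicate to maximize a sum of smooth local functions, the step that decentralized Bayesian optimization performs in every iteration. Let the factors have size at most $k$ and Hölder smoothness $\nu>2$. Accuracy $\epsilon$ can be reached by tabulating max-sum messages on an acyclic graph, with about $\epsilon^{-1/2}$ bits, or by transmitting the factors, with about $\epsilon^{-k/\nu}$ bits. We prove that the optimal worst-case exponent over acyclic graphs is $\min\{1/2,\ k/\nu-2(k-1)/\nu^2\}$, which is smaller than both whenever $\nu>2(k-1)$. When cycles are allowed, it is $k/\nu$. The lower bounds hold for all interactive randomized protocols. We also find the rate at which max-sum loses smoothness: after $\ell$ pairwise factors, the best piecewise polynomial representation of a message has worst-case size $\epsilon^{-\kappa_\ell+o(1)}$, where $\kappa_\ell=\frac12\left(1-(1-2/\nu)^{\ell+1}\right)$.

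## 1 Introduction

*Bayesian optimization* (BO) searches for the maximum of an expensive unknown function by repeatedly maximizing a cheaper acquisition function built from a *Gaussian process* (GP) model. When the input has many components, this inner maximization becomes a bottleneck. The *decentralized high-dimensional BO* (DEC-HBO) algorithm of Hoang et al. (2018) writes the acquisition function as a sum of local functions on small, overlapping groups of components. Each local function is assigned to a node of a factor graph, and the nodes find a maximizer by exchanging max-sum messages.

Since the input is continuous, every message is a function of a real variable. To reach accuracy $\epsilon$, DEC-HBO tabulates it on a grid of size proportional to $1/\epsilon$, and its complexity analysis sets aside the cost of sending these tables. Yet the local functions are often very smooth, and a univariate function with $\nu$ derivatives can be described with about $\epsilon^{-1/\nu}$ bits. *How much of the smoothness of the factors can be turned into shorter messages?*

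Two answers suggest themselves. Maximization creates kinks, and a message with kinks is still convex up to a quadratic term, which leads to a cost of about $\epsilon^{-1/2}$. Alternatively, a node can describe its entire factor of $k$ variables, at a cost of about $\epsilon^{-k/\nu}$. One might expect the better of the two to be optimal. For pairwise factors on an acyclic graph, we show that this is false for every $\nu>2$.

The reason is that a smooth factor cannot make all of its domain relevant. To visit many regions, the maximizing input has to move back and forth quickly, and a smooth factor can reward fast motion only weakly. Beyond a certain speed, the reward falls below $\epsilon$ and the motion can be ignored. The difficulty is to prove this for an arbitrary incoming message, which need not be smooth.

We formulate the question and give a pruned max-sum protocol in Section 3. In Section 4, we prove a covering theorem that bounds the relevant part of a factor, and we match it with lower bounds. For every pairwise factor graph in which two pairwise factors overlap, the optimal number of bits turns out to be
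$$
\epsilon^{-2/\nu+2/\nu^2+o(1)}\ \text{ if the graph is acyclic},\qquad \epsilon^{-2/\nu+o(1)}\ \text{ otherwise}.
$$
The same theorem gives the exact exponent of the best adaptive discretization of a message at every depth. Section 5 derives the communication needed for BO when every node observes its own factor. To our knowledge, these exponents have not been determined before.

## 2 Background and Notations

This section recalls the maximization step of DEC-HBO and then reviews what is known about messages over continuous domains.

### 2.1 Decentralized BO with Factor Graphs

Let $\mathcal U$ be a set of nonempty subsets of $\{1,\dots,d\}$ that cover all $d$ components, and let $k\ge2$ be the largest size of a member. The factor graph joins the factor node $\mathcal I\in\mathcal U$ to the variable node $i$ whenever $i\in\mathcal I$. In each iteration, DEC-HBO maximizes
$$
\Phi(\mathbf x)\triangleq\sum_{\mathcal I\in\mathcal U}\varphi^{\mathcal I}(\mathbf x^{\mathcal I}),\qquad \mathbf x\in[0,1]^d,
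$$
where $\varphi^{\mathcal I}$ is an upper confidence bound for one factor of the objective. On an acyclic factor graph, this is achieved by the max-sum messages
$$
m_{\mathcal I\to i}(x)\triangleq\max_{\mathbf y}\Big[\varphi^{\mathcal I}(x,\mathbf y)+\sum_{j\in\mathcal I\setminus i}m_{j\to\mathcal I}(y_j)\Big],\qquad
m_{j\to\mathcal I}\triangleq\sum_{\mathcal I'\ni j,\ \mathcal I'\neq\mathcal I}m_{\mathcal I'\to j}. \tag{1}
$$
Our results use only the smoothness of the local functions. They apply to any additive acquisition function and do not rely on the regret analysis of DEC-HBO.

### 2.2 Message Passing over Continuous Domains

Sum-product messages inherit the smoothness of the factors, which Noorshams and Wainwright (2013) exploit through series expansions. Max-sum messages do not. Stranders et al. (2009) represent them exactly for piecewise linear factors, and Ding, Maros, and Scutari (2025) point to their communication overhead as an obstacle in nonlinear programming.

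The exponents $1/2$ and $k/\nu$ are classical. They are the entropy exponents of univariate convex Lipschitz functions (Bronshtein 1976) and of Hölder balls (Kolmogorov and Tikhomirov 1959). Gaubert, McEneaney, and Qu (2011) show that the first is unavoidable when a univariate value function is approximated by a maximum of quadratics with a common curvature. They also prune such representations greedily, as we do. Combining Taylor approximation with semialgebraic geometry is Yomdin's method (Yomdin and Comte 2004). Applied to the whole domain of a factor, it gives the second exponent.

The closest result on repeated updates is due to DeVore and Lucier (1990). They prove that piecewise polynomial approximation rates are preserved by convex conservation laws, whose integrated form is a max-sum update with a special translation-invariant factor. We borrow their use of piecewise algebraic functions as an intermediate step, and show that the rates are not preserved for general factors.

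The communication complexity of convex optimization was introduced by Tsitsiklis and Luo (1987). Alistarh and Korhonen (2020) obtain lower bounds for Lipschitz nonconvex functions of a common input by encoding sets as bumps. We use that encoding too. In our acyclic instances, however, the two parties share a single real variable, and the main task is to make many bumps visible through it.

## 3 Problem Formulation

We first fix the class of local functions (Section 3.1) and two measures of cost (Section 3.2). The protocol is described in Section 3.3.

### 3.1 Smooth Factor Graph Representation

Fix $\nu>2$ and let $r\triangleq\lceil\nu\rceil-1\ge2$. Let $\|g\|_\nu$ be the least $A$ such that all partial derivatives of $g$ of order $0,\dots,r$ are bounded by $A$ in absolute value, and those of order $r$ satisfy
$$
|\partial^\alpha g(\mathbf z)-\partial^\alpha g(\mathbf z')|\le A\|\mathbf z-\mathbf z'\|_\infty^{\nu-r}.
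$$

**Assumption 1.** *Every local function satisfies $\|\varphi^{\mathcal I}\|_\nu\le1$.*

A different bound $A$, which may depend on the BO iteration, only replaces $\epsilon$ by $\epsilon/A$.

The letters $c,C$ denote positive constants that may change between occurrences. In Theorems 1 and 2, they depend only on $\nu$ and the factor size. Elsewhere they may also depend on the graph, which is fixed as $\epsilon\to0$. We write $u\asymp v$ for $cv\le u\le Cv$.

### 3.2 Communication Cost and Message Size

**Definition 1.** *In a protocol, the graph is public and only node $\mathcal I$ knows $\varphi^{\mathcal I}$. The nodes exchange bits along edges for any number of rounds, with shared randomness and unlimited local computation. Timing conveys no information. Each node finally outputs values for its own components. With probability at least $2/3$, these values must agree and form a point $\mathbf x$ with $\Phi(\mathbf x)\ge\max\Phi-\epsilon$. Let $\mathrm{Bits}(\mathcal U,\epsilon)$ be the least worst-case total number of bits of a protocol that does this under Assumption 1.*

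This is the input that a message passing routine is given. If every node held all data and kernels, each could solve the whole problem alone, at the centralized computational cost. Our second measure concerns the messages themselves and does not depend on who knows what.

**Definition 2.** *For continuous $g:[0,1]\to\mathbb R$, let $\mathrm{Size}(g,\epsilon)$ be the least total number of coefficients of a piecewise polynomial that is uniformly within $\epsilon$ of $g$. The knots and degrees are free, and a piece of degree $p$ has $p+1$ coefficients.*

This covers tables on uniform or adaptive grids, splines, and polynomial expansions.

### 3.3 Pruned Max-Sum

Consider a single update
$$
V(x)\triangleq\max_{\mathbf y\in Y}\,[\varphi(x,\mathbf y)+M(\mathbf y)],\qquad x\in[0,1], \tag{2}
$$
where $\varphi$ is defined on $[0,1]^{1+s}$ with $s\ge1$ and $\|\varphi\|_\nu\le1$, the set $Y\subseteq[0,1]^s$ is nonempty and compact, and $M$ is continuous on $Y$. In particular, $M$ may be any table on a finite grid.

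Let $h\le1/2$ be a power of two and $\eta\triangleq h^\nu$. Let $\mathcal J$ be the partition of $[0,1]^s$ into closed dyadic cubes of side $h$. When $s=1$, we also allow any finite refinement of this partition into intervals.

**Definition 3.** *A cell is a product $X\times J$, where $X$ is a closed dyadic interval of length $h$ and $J\in\mathcal J$. It serves $x$ if it contains a point $(x,\mathbf y)$ with $\mathbf y\in Y$ and $\varphi(x,\mathbf y)+M(\mathbf y)\ge V(x)-\eta$.*

For the protocol, take the largest $h$ with $\eta\le c\,\epsilon/|\mathcal U|$, where $c$ is small. Let $\Gamma\triangleq\{0,1/\tau,\dots,1\}$ with $\tau\triangleq\lceil\eta^{-1/2}\rceil$.

A *patch* consists of the name of a factor, a dyadic cube of side $h$ in its domain, and its Taylor polynomial of degree $r$ at the center of the cube, with coefficients rounded to multiples of $\eta$. A patch takes $O(\log(1/\eta))$ bits and is within $C\eta$ of the factor on its cube. Given some patches, let $\widetilde\varphi^{\mathcal I}(\mathbf z)$ be the largest value at $\mathbf z$ of a patch of $\mathcal I$ whose cube contains $\mathbf z$, or $-\infty$ if there is none.

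**Message Passing Protocol.** Root each connected component of the acyclic graph at a variable node, and proceed from the leaves.

1. A factor of size one sends all its $1/h$ patches to its parent.
2. Any other factor $\mathcal I$ runs (1) on the grid $\Gamma$ with the functions $\widetilde\varphi$ of its descendants. Call the resulting tables $\widetilde m_{j\to\mathcal I}$.
3. It forms (2) with $\varphi=\varphi^{\mathcal I}$, $Y=\Gamma^{|\mathcal I|-1}$, and $M(\mathbf y)=\sum_j\widetilde m_{j\to\mathcal I}(y_j)$. By greedy set cover, it selects cells that together serve every $x\in\Gamma$.
4. It sends the patches of these cells to its parent, along with all patches it has received. Variable nodes forward what they receive.
5. The root maximizes the sum of the $\widetilde\varphi^{\mathcal I}$ over the grid by dynamic programming and sends the maximizer down.

The fine grid is used for local computation, but no table is transmitted. For fixed $k$, the running time is polynomial in $|\mathcal U|/\epsilon$ (Appendix A).

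## 4 Asymptotic Optimality

This section first bounds the number of cells needed for one update. We then use that bound to determine the exponents of both costs.

**Covering a Single Update.** With $K\triangleq|\mathcal J|$, there are $K/h$ cells in total. Most can be discarded, whatever the incoming message is.

**Theorem 1.** *For every update of the form (2), there is a set of at most*
$$
e^{C\sqrt{\log(1/h)}}\left(K+K^{1-2/\nu}/h\right)
$$
*cells that together serve every $x\in[0,1]$. The constant does not depend on $M$ or $Y$.*

Appendix B gives the proof. As an informal guide, cut $[0,1]$ into intervals of length $a$. On each, the curves $x\mapsto\varphi(x,\mathbf y)+M(\mathbf y)$ are polynomials plus a remainder with curvature of order $a^{\nu-2}$. The polynomials account for about $K/a$ cells in all. The remainder accounts for about $\sqrt{a^{\nu-2}/\eta}$ more. The two counts balance at $a=K^{2/\nu}h$.

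**Number of Bits.** Define
$$
\theta_k\triangleq\min\Big\{\frac12,\ \frac k\nu-\frac{2(k-1)}{\nu^2}\Big\}.
$$
The second entry equals $\frac12-\frac12\left(1-\frac2\nu\right)\left(1-\frac{2(k-1)}\nu\right)$. Hence $\theta_k<1/2$ exactly when $\nu>2(k-1)$.

**Theorem 2.** *Let $\epsilon\in(0,1/2]$ and $E\triangleq|\mathcal U|/\epsilon$. If the factor graph is acyclic, then*
$$
\mathrm{Bits}(\mathcal U,\epsilon)\le|\mathcal U|^2E^{\theta_k}e^{C\sqrt{\log E}}.
$$
*For every factor graph, $\mathrm{Bits}(\mathcal U,\epsilon)\le C|\mathcal U|^2E^{k/\nu}\log E$. Both bounds are attained deterministically, with one pass toward a root and one pass back.*

The proof is given in Appendix C. Neither randomization nor further interaction improves these exponents.

**Theorem 3.** *The following hold for each $k\ge2$ and all sufficiently small $\epsilon$.*

*(a) If $\nu>2(k-1)$, some acyclic graph with maximum factor size $k$ has $\mathrm{Bits}(\mathcal U,\epsilon)\ge c\,\epsilon^{-\theta_k}$. For $k=2$, this holds for every graph in which two pairwise factors overlap.*

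*(b) If $\nu\le2(k-1)$ and $\theta<1/2$, some acyclic graph with maximum factor size $k$ has $\mathrm{Bits}(\mathcal U,\epsilon)\ge c\,\epsilon^{-\theta}$.*

*(c) Some graph with maximum factor size $k$ has $\mathrm{Bits}(\mathcal U,\epsilon)\ge c\,\epsilon^{-k/\nu}$. For $k=2$, this holds for every graph with a cycle.*

*The graphs do not depend on $\epsilon$.*

Appendix D gives the proof.

**Remark.** The proofs also determine the uniform $\epsilon$-entropy of the functions $x\mapsto\max_{y\in[0,1]}\varphi(x,y)$ with $\|\varphi\|_\nu\le1$. It is $\epsilon^{-2(\nu-1)/\nu^2+o(1)}$. The patches of the cells in Theorem 1 give a cover, and the functions $W_S$ of Appendix D give a packing.

**Size of the Messages.** Consider an acyclic graph with $k=2$. The *depth* of $m_{\mathcal I\to i}$ is the largest number of pairwise factors on a path that starts with the edge from $i$ to $\mathcal I$. Define
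$$
\kappa_\ell\triangleq\frac12\Big(1-\big(1-\tfrac2\nu\big)^{\ell+1}\Big),\quad\text{so that}\quad\kappa_0=\frac1\nu,\qquad\kappa_\ell=\Big(1-\frac2\nu\Big)\kappa_{\ell-1}+\frac1\nu. \tag{3}
$$

**Theorem 4.** *Fix an acyclic graph with $k=2$ and a message $m_{\mathcal I\to i}$ of depth $\ell$. For every $\xi>0$ and all sufficiently small $\epsilon$,*
$$
c\,\epsilon^{-\kappa_\ell}\le\sup\mathrm{Size}(m_{\mathcal I\to i},\epsilon)\le C_\xi\,\epsilon^{-\kappa_\ell-\xi},
$$
*where the supremum is over local functions satisfying Assumption 1.*

The proof is given in Appendix E. Every factor thus closes a fraction $2/\nu$ of the remaining gap between the exponent of a message and $1/2$. The extremal chain works like a train of gears: each factor makes the preceding variable sweep its range many times while the next variable sweeps its own once.

Note that $\theta_2=\kappa_1<\kappa_\ell$ for $\ell\ge2$. From depth two onward, sending piecewise polynomial approximations of the messages is therefore polynomially suboptimal, even with the best possible knots and degrees.

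## 5 Examples and Discussion

This section evaluates the exponents and then applies them to optimization from noisy observations.

### 5.1 Smooth and Infinitely Smooth Factors

Table 1 lists the exponents for the maximum factor sizes used in the experiments of Hoang et al. (2018).

| | $\nu=3$ | $\nu=4$ | $\nu=6$ | $\nu=10$ |
|---|---|---|---|---|
| Tables, acyclic | 1/2 | 1/2 | 1/2 | 1/2 |
| Optimal, acyclic, $k=2$ | 4/9 | 3/8 | 5/18 | 9/50 |
| Optimal, with cycles, $k=2$ | 2/3 | 1/2 | 1/3 | 1/5 |
| Optimal, acyclic, $k=3$ | 1/2 | 1/2 | 7/18 | 13/50 |
| Optimal, with cycles, $k=3$ | 1 | 3/4 | 1/2 | 3/10 |

*Table 1: Worst-case exponent of $1/\epsilon$ in the number of bits.*

On long chains, even analytic factors produce large messages. Take the unary term $-4^{-\ell}\sin^2(2\pi z_0)$ and the factors $-4^{j-\ell}\sin^2\pi(2z_j-z_{j-1})$ for $j=1,\dots,\ell$. By Lemmas 4 and 6, the message into $z_\ell$ needs more than $2^{\ell+2}$ coefficients at accuracy $\epsilon=4^{-\ell}/(9\ell+9)$. This is of order $(\epsilon\log(1/\epsilon))^{-1/2}$, although the depth is only logarithmic in $1/\epsilon$.

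### 5.2 Optimizing with Factor-Wise Observations

Let $f=\sum_{\mathcal I}f_{\mathcal I}$ with $k=2$ and $\|f_{\mathcal I}\|_\nu\le1$, and suppose that two pairwise factors overlap. In each of $n$ rounds, the nodes agree on a query $\mathbf x_t$. Node $\mathcal I$ alone observes $f_{\mathcal I}(\mathbf x_t^{\mathcal I})$ plus standard Gaussian noise. This is the feedback that Hoang et al. (2018) use to define their information gain.

Let $\epsilon_n\triangleq(\log n/n)^{\nu/(2\nu+2)}$. Up to logarithmic factors, this is the minimax optimization error for even a single pairwise factor (Wang, Balakrishnan, and Singh 2018).

**Corollary 1.** *Fix a sufficiently large constant $C$. Suppose that the nodes must output $\mathbf x$ with $\max f-f(\mathbf x)\le C\epsilon_n$ with probability at least $2/3$. The least total number of bits over all rounds is*
$$
n^{\frac{\nu-1}{\nu(\nu+1)}+o(1)}\ \text{ if the graph is acyclic},\qquad n^{\frac1{\nu+1}+o(1)}\ \text{ otherwise}.
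$$

Appendix F gives the proof.

## 6 Conclusion

We have determined how far smoothness can shorten the messages of decentralized BO. On acyclic graphs with sufficiently smooth factors, a node needs to reveal only a polynomially small part of its factor. With pairwise factors, a single cycle removes this saving. The size exponent of the messages themselves approaches $1/2$ geometrically with depth.

Several questions remain. The lower bounds are worst-case over Hölder balls and say nothing about typical GP draws. The bounds match up to subpolynomial factors in $1/\epsilon$, and we have not optimized their dependence on $|\mathcal U|$. For $k\ge3$, we have found the worst exponent over acyclic graphs, but not the exponent of each individual graph.

## A Time Complexity Analysis

We count arithmetic operations and evaluations of a local function or its derivatives.

**Factor Node.** A factor has $O(\tau^k)$ grid points, and each lies in at most $2^k$ dyadic cubes. Rebuilding the tables of all descendants takes $O(|\mathcal U|\tau^k)$ operations. Greedy set cover has at most $\tau+1$ rounds, each costing $O(\tau^k)$. The total is $O((|\mathcal U|+\tau)\tau^k)$, where $\tau=O(\sqrt{|\mathcal U|/\epsilon})$.

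**Variable Node.** A root performs $O(|\mathcal U|\tau^k)$ operations. The other variable nodes only forward patches.

## B Proof of Theorem 1

Let $a$ be the largest power of two not exceeding $\min\{1,K^{2/\nu}h\}$, and let $\lambda\triangleq a^{\nu-2}$. Then $h\le a\le1$. Since $K\ge h^{-s}$ and $\sqrt{\lambda/\eta}=(a/h)^{\nu/2}/a$,
$$
\max\{1/h,\sqrt{\lambda/\eta}\}\le K/a\le2(K+K^{1-2/\nu}/h). \tag{4}
$$

For each $x$, fix a maximizer $\mathbf y(x)$ in (2) and a cube $J(x)\in\mathcal J$ containing it. A cube $J$ *wins* in an interval if $J=J(x)$ for some $x$ in that interval.

Let $H\triangleq\lceil\sqrt{\log_2(1/h)}\rceil$ and $B\triangleq2^H$. Build a forest of closed dyadic intervals whose roots are the $1/a$ intervals of length $a$. An interval of length $L>h$ is cut into children of length $\max\{L/B,h\}$. Every leaf has length $h$ and at most $H$ proper ancestors.

Fix a non-leaf interval $Q$ of length $L$. Call a cube *persistent* in $Q$ if it wins in at least $4r$ children of $Q$. Its *pattern* is the list of the first $4r$ such children from the left. There are at most $B^{4r}$ patterns.

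Write $\|\cdot\|$ for the supremum norm on $Q$, and define
$$
g_{\mathbf y}\triangleq\partial_x\varphi(\cdot,\mathbf y),\qquad \rho_J\triangleq\max_{\mathbf y,\mathbf y'\in J}\|g_{\mathbf y}-g_{\mathbf y'}\|\le sh.
$$
Any difference $g=g_{\mathbf y}-g_{\mathbf y'}$ has a Taylor polynomial $P$ of degree $r-1$ with $\|g-P\|\le C\lambda L$ and $\|g'-P'\|\le C\lambda$, because $L\le a$. Let $t_1,\dots,t_r\in Q$ have mutual distances at least $L/b$. Lagrange interpolation and Markov's inequality, applied to $P$, give
$$
\|g\|\le Cb^{r-1}\Big(\max_i|g(t_i)|+\lambda L\Big),\qquad\|g'\|\le C\big(\|g\|/L+\lambda\big). \tag{5}
$$

**Lemma 1.** *If persistent cubes $J,J'$ have the same pattern, then for all $\mathbf z\in J$ and $\mathbf z'\in J'$,*
$$
\|g_{\mathbf z}-g_{\mathbf z'}\|\le CB^{r-1}(\rho_J+\rho_{J'}+\lambda L).
$$

*Proof.* Let the pattern be $Q_1,\dots,Q_{4r}$ and fix $i\le r$. Choose $x\in Q_{4i-3}$ with $J(x)=J$, and $x'\in Q_{4i-1}$ with $J(x')=J'$. Then $x<x'$. By optimality, the function
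$$
\Delta(t)\triangleq\varphi(t,\mathbf y(x))+M(\mathbf y(x))-\varphi(t,\mathbf y(x'))-M(\mathbf y(x')) \tag{6}
$$
satisfies $\Delta(x)\ge0\ge\Delta(x')$. So $\Delta'\le0$ at some point of $(x,x')$, and there $g_{\mathbf z}-g_{\mathbf z'}\le\rho_J+\rho_{J'}$.

Exchanging the roles of the cubes gives a point where $g_{\mathbf z}-g_{\mathbf z'}\ge-\rho_J-\rho_{J'}$. By continuity, the convex hull of $Q_{4i-3}\cup Q_{4i-1}$ contains a point $t_i$ with $|g_{\mathbf z}(t_i)-g_{\mathbf z'}(t_i)|\le\rho_J+\rho_{J'}$.

The child $Q_{4i}$ separates $t_i$ from $t_{i+1}$, so (5) applies with $b=B$. ∎

Let $C_0$ be a large constant, chosen in Lemma 3. Divide the persistent cubes of each pattern into classes. The *flat class* consists of those with $\rho_J\le C_0\lambda L$. For each $\rho=2^jC_0\lambda L$ with integer $j\ge0$, a *steep class* consists of those with $\rho<\rho_J\le2\rho$.

**Lemma 2.** *The points $x\in Q$ whose cube $J(x)$ lies in a given flat class can be served by $CB^{r-1}LK/a$ cells.*

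*Proof.* Let $W$ be the set of these points, and fix $\mathbf z$ in a cube of the class. By Lemma 1 and (5), there is $\Lambda=CB^{r-1}\lambda$ such that every $\mathbf y$ in a cube of the class satisfies
$$
\|g_{\mathbf y}-g_{\mathbf z}\|\le\Lambda L,\qquad\|(g_{\mathbf y}-g_{\mathbf z})'\|\le\Lambda.
$$
For $x\in W$, put $w(x)\triangleq g_{\mathbf y(x)}(x)-g_{\mathbf z}(x)+2\Lambda x$. The values of $w$ lie in an interval of length $4\Lambda L$.

Take $x<x'$ in $W$ and define $\Delta$ by (6). For $t\in[x,x']$, the derivative bound gives
$$
-\Delta'(t)\le w(x')-w(x)-\Lambda(x'-x).
$$
Integrating over $[x,x']$,
$$
0\le\Delta(x)-\Delta(x')\le(x'-x)\big[w(x')-w(x)-\Lambda(x'-x)\big]\le\frac{(w(x')-w(x))^2}{\Lambda}. \tag{7}
$$
In particular, $w$ is increasing on $W$. The loss from using $\mathbf y(x')$ at $x$ is $\Delta(x)$, and the loss from using $\mathbf y(x)$ at $x'$ is $-\Delta(x')$. Both are nonnegative, so (7) bounds each of them.

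Cut the range of $w$ into at most $1+4L\sqrt{\Lambda/\eta}$ bins of length $\sqrt{\Lambda\eta}$. Choose a representative $\bar x\in W$ for each occupied bin. If $x$ has the same bin and $X$ is the leftmost leaf in $Q$ containing $x$, then $X\times J(\bar x)$ serves $x$.

Both the bin and the leaf are nondecreasing in $x$. Hence at most $1+4L\sqrt{\Lambda/\eta}+L/h$ cells are used, and (4) finishes the proof. ∎

**Lemma 3.** *If $C_0$ is large enough, a steep class contains at most $CB^{r-1}h^{1-s}/a$ cubes.*

*Proof.* The constants in this proof do not depend on $C_0\ge1$. Let $t_1,\dots,t_r$ be equally spaced in $Q$, including its endpoints, and put $\phi_i(\mathbf y)\triangleq g_{\mathbf y}(t_i)$.

Let $J$ be in the class and have side $h_J\le h$. We have $\rho_J>\rho\ge C_0\lambda L$. For large $C_0$, (5) with $b=r-1$ shows that some $\phi_i$ varies by at least $c\rho$ on $J$. Hence $|\partial_l\phi_i|\ge c\rho/h_J$ somewhere in $J$, for some coordinate $l$. Assign $J$ to the triple $(i,l,S)$, where $S$ is the dyadic cube of side $a$ that contains $J$.

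Fix a triple and write $\phi=\phi_i$. On $S$, the function $\partial_l\phi$ is within $C_1\lambda$ of a Taylor polynomial $G$ of degree $r-2$. Also $\lambda\le\rho/(C_0h_J)$, since $L\ge h_J$. For polynomials of bounded degree, the mean of the absolute value over a cube is at least a constant times its maximum there. For large $C_0$, every cube assigned to the triple therefore satisfies
$$
\int_J(|G|-C_1\lambda)_+\ge c\rho\,h_J^{s-1}=c\rho\,h^{s-1}. \tag{8}
$$
The equality holds because either $s=1$ or $h_J=h$.

By Lemma 1, the values of $\phi$ on all cubes of the class lie in an interval $Z$ of length $CB^{r-1}\rho$. On a line in $S$ parallel to axis $l$, the set $\{|G|>C_1\lambda\}$ consists of at most $r$ intervals. On each of them, $\phi$ is monotone and $|\partial_l\phi|\ge|G|-C_1\lambda$. So the integral of $(|G|-C_1\lambda)_+$ over the part of the line where $\phi\in Z$ is at most $r|Z|$. By Fubini's theorem,
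$$
\int_{S\cap\phi^{-1}(Z)}(|G|-C_1\lambda)_+\le CB^{r-1}\rho\,a^{s-1}. \tag{9}
$$

The cubes have disjoint interiors. By (8) and (9), at most $CB^{r-1}(a/h)^{s-1}$ of them are assigned to the triple. There are $rs\,a^{-s}$ triples. ∎

*Main Proof.* For each non-leaf interval $Q$ and each pattern, select the cells of Lemma 2. For every cube $J$ in a steep class, also select all $L/h$ cells in $Q\times J$. By Lemma 3 and $h^{-s}\le K$, each class contributes at most $CB^{r-1}LK/a$ cells.

A pattern has $O(\log(1/h))$ nonempty classes, because $\rho_J\le sL$ and $\lambda\ge h^{\nu-2}$. The non-leaf intervals have total length at most $H$. So far, we have selected at most
$$
CHB^{5r}\log(1/h)\,K/a
$$
cells. They serve every $x$ whose cube $J(x)$ is persistent in some interval containing $x$.

Finally, select $X\times J$ whenever $J$ wins in the leaf $X$ and is persistent in no proper ancestor of $X$. These cells serve all remaining points. A cube that is not persistent in an interval wins in fewer than $4r$ of its children. Hence each cube and each root contribute at most $(4r)^H$ such cells, for a total of $(4r)^HK/a$.

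Since $B=2^H$ and $H=O(\sqrt{\log(1/h)})$, the theorem follows from (4). ∎

## C Proof of Theorem 2

Round each coordinate of a maximizer of $\Phi$ at random to a neighboring point of $\Gamma$, preserving its mean. The first-order Taylor term of every factor has mean zero, and its remainder is at most $k^2/(2\tau^2)$. Hence
$$
\max_{\Gamma^d}\Phi\ge\max\Phi-C|\mathcal U|\eta. \tag{10}
$$

**Acyclic graphs with $\nu>2(k-1)$.** Use the protocol of Section 3.3. Suppose that the incoming tables at a factor are finite. Every $x\in\Gamma$ is served and every patch has error at most $C\eta$. So the outgoing table $\widetilde m_{\mathcal I\to i}$ is finite and within $C\eta$ of the function $V$ formed in step 3.

By induction from the leaves, each table differs from the exact grid message by at most $C\eta$ times the number of factors in its subtree. Also $\varphi^{\mathcal I}\ge\widetilde\varphi^{\mathcal I}-C\eta$ everywhere. With (10), the output has error at most $C|\mathcal U|\eta\le\epsilon$.

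A factor with $1\le s\le k-1$ children has $K=h^{-s}$. Since $2s<\nu$,
$$
K\le K^{1-2/\nu}/h\le h^{-k+2(k-1)/\nu}=\eta^{-\theta_k}.
$$
Greedy set cover is within a factor $1+\log|\Gamma|$ of the optimum (Johnson 1974). By Theorem 1, the factor creates at most $E^{\theta_k}e^{C\sqrt{\log E}}$ patches. The same bound holds for the $1/h$ patches of a unary factor.

Each patch has $O(\log E)$ bits and crosses at most $2|\mathcal U|$ edges. The return pass costs $O(|\mathcal U|^2\log E)$ bits. This proves the first bound in this case.

**Acyclic graphs with $\nu\le2(k-1)$.** Here $\theta_k=1/2$. Run (1) on $\Gamma$, round every table to multiples of $\eta$, and decode by backtracking from the root. The error is at most $C|\mathcal U|\eta$. Each edge carries $O(E^{1/2}\log E)$ bits.

**Arbitrary graphs.** Send all patches of every factor, at most $h^{-k}$ each, along a spanning forest. Each root maximizes the resulting approximation over the grid and sends the maximizer back. The error is again at most $C|\mathcal U|\eta$, and the cost is $O(|\mathcal U|^2E^{k/\nu}\log E)$. ∎

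## D Proof of Theorem 3

We use two standard facts. First, if all partial derivatives of $g$ of each order $i\le r+1$ are bounded by $Ab^i$, where $b\ge1$, then
$$
\|g\|_\nu\le CAb^\nu. \tag{11}
$$

Second, suppose that Alice and Bob hold subsets of a set of size $T$. Deciding whether the subsets intersect, with shared randomness and error at most $1/3$, takes $\Omega(T)$ bits (Kalyanasundaram and Schnitger 1992; Razborov 1992). The two parties can simulate a protocol by dividing the nodes between them and labeling each crossing bit with its edge. This costs a factor depending only on the graph.

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, so that $\sin^2\pi t\ge\langle t\rangle^2$. For a positive integer $N$, call $M:[0,1]\to\mathbb R$ an *$(N,\delta)$-comb* if it is continuous, vanishes at the multiples of $1/N$, and satisfies $M(x)\le-\delta\langle Nx\rangle^2$.

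**Lemma 4.** *If $M$ is an $(N,\delta')$-comb, $\delta>0$, and $b$ is a positive integer, then*
$$
V(x)\triangleq\max_{y\in[0,1]}\big[M(y)-\delta N^2\sin^2\pi(bx-y)\big]
$$
*is a $(bN,\delta'')$-comb, where $1/\delta''=1/\delta+1/\delta'$.*

*Proof.* We have $\langle bNx\rangle\le N\langle bx-y\rangle+\langle Ny\rangle$. By the Cauchy–Schwarz inequality,
$$
\delta''\langle bNx\rangle^2\le\delta N^2\langle bx-y\rangle^2+\delta'\langle Ny\rangle^2,
$$
which gives the upper bound on $V$. If $bNx$ is an integer, the fractional part $y$ of $bx$ makes both terms in the definition of $V$ vanish. ∎

**Lemma 5.** *Fix $\ell\ge0$. For every small $\delta>0$, there are a function of $z_0$ and functions of $(z_{j-1},z_j)$, $j=1,\dots,\ell$, each of norm at most $1/4$, with the following property. Their sum, maximized over $z_0,\dots,z_{\ell-1}$, is an $(N,\delta/(\ell+1))$-comb in $z_\ell$ with $N\asymp\delta^{-\kappa_\ell}$.*

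*Proof.* By (11), there is $c_0>0$ such that $A\sin^2\pi(bx-y)$ and $A\sin^2\pi bx$ have norm at most $1/4$ whenever $b\ge1$ and $0\le Ab^\nu\le c_0$. Let $\delta\le c_0$ and $N_{-1}\triangleq1$, and define recursively
$$
u_j\triangleq\delta N_j^2/c_0,\qquad b_j\triangleq\lfloor u_{j-1}^{-1/\nu}\rfloor,\qquad N_j\triangleq b_jN_{j-1}.
$$
Since $u_{-1}\le1$ and $u_j=b_j^2u_{j-1}$, induction gives $b_j\ge1$ and
$$
\tfrac14u_{j-1}^{1-2/\nu}\le u_j\le u_{j-1}^{1-2/\nu}\le1.
$$
Hence $u_\ell\asymp\delta^{(1-2/\nu)^{\ell+1}}$ and $N_\ell\asymp\delta^{-\kappa_\ell}$.

Take the functions $-\delta\sin^2\pi b_0z_0$ and $-\delta N_{j-1}^2\sin^2\pi(b_jz_j-z_{j-1})$. Their norms are at most $1/4$, because $\delta N_{j-1}^2b_j^\nu\le c_0$ for $j\ge0$. The first is an $(N_0,\delta)$-comb. Now apply Lemma 4 once for each of the others. ∎

The function of $z_0$ needs no node of its own, since it can be added to a factor containing $z_0$.

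*Main Proof.* Fix a smooth $\psi:\mathbb R^k\to[0,1]$ with $\psi(0)=1$ and support in $\{\|\mathbf z\|_\infty<1/(2k)\}$.

**The instances for (a) and (b).** Let $s\triangleq k-1$. Take $\ell=0$ if $k=2$. Otherwise take some $\ell\ge1$, to be chosen below.

Alice's half of the graph has a central factor on $(x,y_1,\dots,y_s)$ and a chain of $\ell$ pairwise factors attached to each $y_i$. Bob's half is a copy that shares only $x$. The graph is acyclic. For $k=2$, it consists of two overlapping pairwise factors, so the bound will extend to every graph containing such a pair by setting the other factors to zero.

By Lemma 5, each chain can produce a $(q,\delta/(\ell+1))$-comb in $y_i$ with $q\asymp\delta^{-\kappa_\ell}$. This comb is at most
$$
-c_1q^{-\omega}\operatorname{dist}(y_i,q^{-1}\mathbb Z)^2,\qquad\omega\triangleq1/\kappa_\ell-2\in(0,\nu-2].
$$
For a small constant $c_2\le c_1$, set
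$$
\zeta\triangleq\max\{\nu-2s,\omega\},\quad A\triangleq c_2q^{-\zeta},\quad b\triangleq\lfloor q^{\zeta/\nu}\rfloor,\quad N\triangleq q^s,\quad\gamma\triangleq\frac{A}{4k^2N^2}.
$$
Then $1\le b\le q$, $Ab^\nu\le c_2$, and $\gamma q^\nu\le c_2$.

Let $D(\mathbf y)\triangleq\sum_{i=1}^sq^{1-i}y_i$. By base-$q$ expansion, $D$ maps the lattice $\{0,1/q,\dots,1-1/q\}^s$ bijectively onto $\{0,1/N,\dots,1-1/N\}$. For $0\le j<bN$, put $x_j\triangleq j/(bN)$, and let $\mathbf y^j$ be the lattice point for which $bx_j-D(\mathbf y^j)$ is an integer.

The points $\mathbf z_j\triangleq(x_j,\mathbf y^j)$ are at least $1/q$ apart in the supremum norm. Indeed, two of them with the same lattice point have first coordinates at least $1/b$ apart.

Given a set $S$ of indices, Alice's central factor at $\mathbf z=(x,\mathbf y)$ is
$$
-A\sin^2\pi\big(bx-D(\mathbf y)\big)+\gamma\sum_{j\in S}\psi\big(q(\mathbf z-\mathbf z_j)\big),
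$$
with the unary comb added when $\ell=0$. The bumps have disjoint supports. By (11), Assumption 1 holds if $c_2$ is small. Bob builds his half in the same way from a set $S'$.

**The reduction.** Let $W_S(x)$ be the sum of Alice's factors, maximized over all her variables except $x$. Clearly $W_S\le\gamma$, with equality at $x_j$ for $j\in S$. We claim that
$$
W_S(x)>0\quad\Longrightarrow\quad|x-x_j|<\frac1{2bN}\ \text{ for some }j\in S. \tag{12}
$$

To see this, let $\mathbf y$ be part of a maximizer. Since the value is positive, $(x,\mathbf y)$ lies in the support of a bump $j\in S$. Thus $|x-x_j|$ and all $|y_i-y_i^j|$ are less than $1/(2kq)$. The number
$$
t\triangleq b(x-x_j)-D(\mathbf y-\mathbf y^j)
$$
then satisfies $|t|<1/2$ and differs from $bx-D(\mathbf y)$ by an integer. Since $A\le c_1q^{-\omega}$,
$$
0<W_S(x)\le\gamma-At^2-A\sum_{i=1}^s(y_i-y_i^j)^2.
$$
So each of the $k$ numbers $|t|,|y_1-y_1^j|,\dots,|y_s-y_s^j|$ is less than $\sqrt{\gamma/A}=1/(2kN)$. Their sum bounds $b|x-x_j|$, which proves (12).

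If $S$ and $S'$ intersect, then $\max\Phi=2\gamma$. An output with error at most $\gamma/2$ has $W_S(x)>0$ and $W_{S'}(x)>0$. By (12), the index of the nearest $x_j$ then belongs to both sets. The parties can test this with $O(\log(bN))$ further bits, and the test never succeeds for disjoint sets. Hence $\mathrm{Bits}(\mathcal U,\gamma/2)\ge c\,bN$ for large $q$.

We have $bN\asymp q^{s+\zeta/\nu}$ and $\gamma\asymp q^{-2s-\zeta}$. For every small $\epsilon$, we can choose $\delta$ so that $2\epsilon\le\gamma\le C\epsilon$. Therefore
$$
\mathrm{Bits}(\mathcal U,\epsilon)\ge c\,\epsilon^{-(s+\zeta/\nu)/(2s+\zeta)}.
$$
Note that $\omega\to0$ as $\ell\to\infty$. If $\nu>2s$, choose $\ell$ with $\omega\le\nu-2s$. For $k=2$, this already holds at $\ell=0$. Then $\zeta=\nu-2s$ and the exponent is $\theta_k$, which proves (a). If $\nu\le2s$, then $\zeta=\omega$ and the exponent tends to $1/2$ as $\ell\to\infty$, which proves (b).

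**Part (c).** Take two factors of size $k$ with inputs $\mathbf z$ and $\mathbf z'$. For each $i$, let $z_i$ and $z_i'$ either be the same variable or be joined by a path of other pairwise factors, with these connections disjoint. For $k=2$, any cycle of variables $v_1,v_2,v_3,\dots$ has this form, with $\mathbf z=(v_1,v_2)$ and $\mathbf z'=(v_3,v_2)$.

Give each path factor the function $-c(v-v')^2$ of its two variables, and set unused factors to zero. Let $q$ be a large integer and $\gamma\triangleq cq^{-\nu}$. Index the $q^k$ points of $\{0,1/q,\dots,1-1/q\}^k$ as $\mathbf z_j$. Alice holds the first factor, equal to $\gamma\sum_{j\in S}\psi(q(\mathbf z-\mathbf z_j))$. Bob holds all other nodes and encodes $S'$ in the second factor in the same way.

If the sets intersect, then $\max\Phi=2\gamma$. At an output of value at least $3\gamma/2$, the inputs $\mathbf z$ and $\mathbf z'$ lie in the supports of bumps $j\in S$ and $j'\in S'$. The path penalties total at most $\gamma/2$, so
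$$
\|\mathbf z-\mathbf z'\|_\infty\le C\sqrt\gamma=o(1/q),
$$
since $\nu>2$. This forces $j=j'$. As before, $\mathrm{Bits}(\mathcal U,\gamma/2)\ge cq^k$, which proves (c). ∎

## E Proof of Theorem 4

**Lemma 6.** *If $M$ is an $(N,\delta)$-comb and $\epsilon\le\delta/9$, then $\mathrm{Size}(M,\epsilon)\ge2N+1$.*

*Proof.* Let $P$ be within $\epsilon$ of $M$. Then $P+\delta/8$ is positive at the multiples of $1/N$ and negative at the midpoints between them. A polynomial piece containing $j$ of these $2N+1$ points has degree at least $j-1$. ∎

The next lemma uses two known results.

* In a semialgebraic family of univariate functions, the sets $\{v\ge v'\}$ have a uniformly bounded number of components. For fixed $p$, a uniformly bounded number of points cut the domain of each $v$ into open intervals on which $v$ is $C^p$ and $|v^{(p)}|$ is monotone. Both statements follow from the monotonicity, smooth cell decomposition, and uniform finiteness theorems (van den Dries 1998).
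* A sequence on $T$ symbols with no equal neighbors, in which any two symbols alternate a bounded number of times, has length $O(T\log(2T))$. This is a weak form of the Davenport–Schinzel bound (Sharir and Agarwal 1995).

**Lemma 7.** *Fix an integer $p\ge1$ and $A>0$, and let $X\subseteq[0,1]$ be a closed interval. For $i\le T$, let $v_i(x)=\max_{y\in J_i}P_i(x,y)$, where $J_i$ is a compact interval and $P_i$ is a polynomial of degree less than $p$. Suppose that each $v_i$ is $A$-Lipschitz on $X$ and satisfies $|v_i|\le A$ there. For $\eta\le1/2$, the function $\max_iv_i$ is within $C\eta$ on $X$ of a piecewise polynomial of degree less than $p$ with at most*
$$
CT\log(2T)\,\eta^{-1/p}\log(1/\eta)
$$
*pieces. Here $C$ depends only on $p$ and $A$.*

*Proof.* By the Tarski–Seidenberg theorem, the $v_i$ belong to one semialgebraic family, parametrized by the coefficients and endpoints. Label each $x$ with the least index attaining the maximum. For $i<j$, label $i$ implies $v_i\ge v_j$, while label $j$ implies $v_i<v_j$. So any two labels alternate a bounded number of times.

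By the two results above, $O(T\log(2T))$ points cut $X$ into open intervals on which the maximum is a single $C^p$ function $v$ with $|v^{(p)}|$ monotone.

Fix such an interval and a point $x$ at distance $t$ from its nearer end. On an interval of length $t/2$ on one side of $x$, we have $|v^{(p)}|\ge|v^{(p)}(x)|$. The $p$-th finite difference there, with step $t/(2p)$, has absolute value at most $2^pA$. The mean value theorem for finite differences gives $|v^{(p)}(x)|\le Ct^{-p}$.

The points at distance between $t$ and $2t$ from the nearer end can therefore be covered by $O(\eta^{-1/p})$ Taylor pieces of length $t\eta^{1/p}$, each with error $C\eta$. There are $O(\log(1/\eta))$ dyadic ranges with $t\ge\eta$. Within distance $\eta$ of an end, a constant suffices by the Lipschitz bound. ∎

*Main Proof.* For the lower bound, place the functions of Lemma 5 along a path that realizes the depth, with $\delta=9(\ell+1)\epsilon$. Set all other factors to zero. The message is then an $(N,9\epsilon)$-comb with $N\asymp\epsilon^{-\kappa_\ell}$, and Lemma 6 applies.

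For the upper bound, fix an integer $p>\nu$ and let $\eta=h^\nu$, with $h$ a power of two. We prove by induction that every message of depth at most $\ell$ is within $C\eta$ of a piecewise polynomial of degree less than $p$ with at most $C\eta^{-\kappa_\ell-2\ell/p}$ pieces. Constants may depend on $p$. For $\ell=0$, use Taylor polynomials on the $1/h$ dyadic intervals.

For $\ell\ge1$, the message has the form (2) with $s=1$ and $Y=[0,1]$. The function $M$ is a sum of at most $|\mathcal U|$ messages of smaller depth. Let $\mathcal J$ be the common refinement of their partitions and the dyadic partition. Since $\kappa_{\ell-1}\ge1/\nu$,
$$
K\le C\eta^{-\kappa_{\ell-1}-2(\ell-1)/p}.
$$
By Theorem 1 and (3), all points can be served by at most $\eta^{-\kappa_\ell-2(\ell-1)/p-o(1)}$ cells.

On each selected cell $X\times J$, replace $\varphi$ by its Taylor polynomial and $M$ by its polynomial approximation. Maximize their sum over $y\in J$ to obtain a function $v$ on $X$. Its absolute value is at most $C$. It is also $C$-Lipschitz, because only the Taylor polynomial of $\varphi$ depends on $x$.

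Each $v$ is at most $V+C\eta$. At an interior point of $X$, a serving cell gives some $v\ge V-C\eta$. By continuity, the maximum of these functions is within $C\eta$ of $V$ on all of $X$.

Apply Lemma 7 to every $X$. The total number of pieces is at most
$$
\eta^{-\kappa_\ell-2(\ell-1)/p-1/p-o(1)}\le C\eta^{-\kappa_\ell-2\ell/p},
$$
which completes the induction. Finally, choose $p>2\ell/\xi$ and $\eta\asymp\epsilon$ with $C\eta\le\epsilon$. ∎

## F Proof of Corollary 1

Choose a power of two $h\asymp\epsilon_n^{1/\nu}$. The nodes follow a fixed public schedule, which needs no communication. For each factor in turn, they query every point of the grid of mesh $h/r$ in its domain a number of times of order $nh^2$. By a Gaussian tail bound and a union bound, with probability at least $2/3$ all sample means have error at most
$$
C\sqrt{\log n/(nh^2)}=O(\epsilon_n).
$$

Each node picks a function $\varphi^{\mathcal I}$ with $\|\varphi^{\mathcal I}\|_\nu\le1$ that fits its sample means within this tolerance, or zero if there is none. On the event above, such a function exists because $f_{\mathcal I}$ is one.

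On each dyadic cube of side $h$, the difference $\varphi^{\mathcal I}-f_{\mathcal I}$ is within $O(h^\nu)$ of a polynomial of degree $r$. It is also $O(\epsilon_n)$ on a product grid with $r+1$ points per coordinate. Polynomial interpolation gives $\|\varphi^{\mathcal I}-f_{\mathcal I}\|_\infty=O(\epsilon_n)$. Theorem 2 at accuracy $\epsilon_n$ now yields the upper bounds.

Conversely, nodes that know their own functions can simulate their observations. Any algorithm for the noisy problem therefore gives a protocol in the sense of Definition 1 with the same number of bits. Theorem 3 yields the lower bounds.

It remains to substitute $\epsilon_n$ into $\epsilon^{-2(\nu-1)/\nu^2}$ and $\epsilon^{-2/\nu}$. ∎
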